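\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\iid}{\stackrel{\mathrm{iid}}{\sim}}

\title{Mixtures of finite mixtures with a prescribed partition distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Miller and Harrison showed that a finite mixture with symmetric Dirichlet weights and a prior on the number of components has a partition distribution of product form. We extend their theorem in two ways, at any given sample size $n$. First, we determine every sequence that can replace the rising factorials in their formula: these are the moment sequences of nonnegative random variables, with an excess allowed in the last term. Second, we show that finite mixtures reproduce exactly the Gibbs partitions of index $\sigma\in[0,1)$, which are ordinarily generated by infinite mixtures, and we find how many components this takes. For a general Gibbs partition whose diversity $D$ satisfies moment conditions, the least possible expected number of components is asymptotic to $\Gamma(1-\sigma)\,\E(D)\,(n/2)^{2\sigma}$ when $\sigma>0$, and to $2\,\E(D)\log n$ when $\sigma=0$.
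\end{abstract}

\maketitle

\section{Introduction}

When a mixture model is used for clustering, the number of components is rarely known. A Bayesian can either give this number a prior, obtaining a mixture of finite mixtures (MFM), or take it to be infinite, as in a Dirichlet process mixture (DPM). In both cases the prior on the weights affects the data only through the random partition that it induces on the sample, and many Markov chain Monte Carlo methods work with this partition directly \citep{Neal,JN}.

\citet[Theorem 3.1]{MH} proved that an MFM with $\mathrm{Dirichlet}(\gamma,\dotsc,\gamma)$ weights gives a partition $\C$ of $[n]=\{1,\dotsc,n\}$ into $t$ clusters the probability
\begin{equation}\label{eq:MH}
p(\C)=V_n(t)\prod_{c\in\C}\gamma^{(|c|)},\qquad V_n(t)=\sum_{k\ge1}\frac{k_{(t)}}{(\gamma k)^{(n)}}\,p_K(k).
\end{equation}
Here $p_K$ is the prior on the number of components, and $x^{(j)}$ and $x_{(j)}$ are rising and falling factorials. This product form is what allows DPM samplers to be used for MFMs.

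Our aim is to find out how far the theorem extends when the sample size is given and the prior on the weights is free. Theorem \ref{thm:product} gives a necessary and sufficient condition on a sequence $w_j$ for it to take the place of $\gamma^{(j)}$. Theorem \ref{thm:gibbs} concerns the Gibbs family, of which Equation \ref{eq:MH} is the part with negative index $\sigma=-\gamma$. It shows that MFMs also produce the part with $0\le\sigma<1$, and it gives the smallest prior mean of the number of components with which they can do so, including the leading constant. No parametric form is assumed for the coefficients $V_n(t)$.

After a review of related work, Section \ref{sec:model} defines the model. Sections \ref{sec:partitions} and \ref{sec:asymptotics} state the two theorems, Section \ref{sec:inference} gives the resulting sampler, and Section \ref{sec:discussion} describes some limitations. The proofs are in Appendix \ref{sec:proofs}.

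\subsection{Background: Relation to earlier work}

\subsubsection*{Partition distributions}
Equation \ref{eq:MH} has been generalized by \citet{FMG}, who let $\gamma$ depend on $k$, and by \citet{AD}, who normalize arbitrary positive i.i.d.\ variables. Their formulas are a series and an integral of products, so the product form itself is lost. \citet{GP} classified the models that have a product form for all $n$ simultaneously. Among finite mixtures, their classification leaves only symmetric Dirichlet weights and equal weights. Any extension that keeps the product form must therefore let the prior depend on $n$, as ours does.

Product forms that depend on the sample size also arise by conditioning counts on their total, as in Kolchin's model \citep[Chapter 1]{CSP} and in \citet{ZFW}. The construction in the sufficiency half of Theorem \ref{thm:product} is a version of that idea.

\subsubsection*{Finite versions of infinite mixtures}
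Truncations and other finite approximations have been studied at length \citep{IJ,ADP,CHHB,NHMMB}. These change the distribution of the data, and the results bound the error. The representation of \citet{MMNR} is exact, but it draws a separate finite index for each observation, and this index is not a number of components. The models considered here are ordinary finite mixtures, and they have no error on $n$ observations.

\subsubsection*{Moment bounds}
Bounding the number of classes in a population from below by means of moments goes back to \citet{Harris}; see also \citet{ML} and the polynomial methods of \citet{WY}. Our lower bounds follow this approach. They use only $n$ features of the partition distribution, whereas an exact model has to satisfy one constraint for every integer partition of $n$. Most of our work goes into showing that the bounds are nevertheless attained asymptotically.

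\section{Model}\label{sec:model}

Let $p_K$ be a distribution on the positive integers, and let $P_k$ be a distribution on the probability vectors of length $k$. By an MFM we mean the model
\begin{align*}
&K\sim p_K,\qquad \pi\mid K\sim P_K,\qquad Z_1,\dotsc,Z_n\mid\pi\iid\pi,\\
&\theta_1,\theta_2,\dotsc\iid H,\qquad X_j\mid\theta,Z\sim f_{\theta_{Z_j}}\ \text{independently},
\end{align*}
where the $\theta_i$ are independent of $(K,\pi,Z)$. Zero weights are allowed; discarding them only reduces $K$. We write $\C$ for the partition of $[n]$ formed by the ties among the $Z_j$, and $T$ for its number of clusters.

Given $\C$, the clusters receive independent parameters from $H$. Two mixtures, finite or infinite, with the same $H$, $f$ and distribution of $\C$ therefore have the same joint distribution of $(\C,X_1,\dotsc,X_n)$. They also agree at every smaller sample size.

\section{Partition distributions of product form}\label{sec:partitions}

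For positive numbers $w_1,\dotsc,w_n$, let
$$B_n(k)=\sum_{\C}k_{(|\C|)}\prod_{c\in\C}w_{|c|},$$
where the sum runs over the partitions of $[n]$.

\begin{theorem}\label{thm:product}
Let $n\ge2$ and $w_1,\dotsc,w_n>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are weight distributions $P_1,P_2,\dotsc$ such that, for every $p_K$, the MFM satisfies
\begin{equation}\label{eq:product}
p(\C)=V_n(|\C|)\prod_{c\in\C}w_{|c|},\qquad V_n(t)=\sum_{k\ge1}\frac{k_{(t)}}{B_n(k)}\,p_K(k).
\end{equation}
\item[(b)] There is a random variable $S\ge0$ with $\E S^j=w_j$ for $1\le j<n$ and $\E S^n\le w_n$.
\end{enumerate}
When \textup{(b)} holds, let $S_1,\dotsc,S_k$ be independent copies of $S$ with sum $S_+$, and let $e_1,\dotsc,e_k$ be the unit vectors. One may then take
\begin{equation}\label{eq:Pk}
P_k(A)=\frac{\E\big[S_+^n;\ (S_1,\dotsc,S_k)/S_+\in A\big]+(w_n-\E S^n)\sum_{i=1}^k\delta_{e_i}(A)}{B_n(k)}.
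\end{equation}
\end{theorem}

If $S\sim\mathrm{Gamma}(\gamma,1)$, then $w_j=\gamma^{(j)}$ and $B_n(k)=(\gamma k)^{(n)}$. Moreover, $P_k$ is Dirichlet, because $S_+$ is independent of the normalized vector. This recovers Equation \ref{eq:MH}. Other choices give new product forms. A lognormal $S$ gives $w_j=e^{\tau j^2}$, and an $S$ supported on $[1,r]$ gives a mixture in which no weight exceeds $r$ times another.

\subsection{Basic properties}

Applying Equation \ref{eq:product} to point masses $p_K$ gives $p(\C\mid k)$, and hence
\begin{equation}\label{eq:pkt}
p(k\mid\C)=\frac{k_{(t)}\,p_K(k)}{B_n(k)V_n(t)},\qquad t=|\C|.
\end{equation}
As in the Dirichlet case, $K$ is therefore independent of the partition and the data given $T$.

\subsection{Nonpositive values of $\gamma$}

Since $\gamma^{(j)}=\gamma\,(1+\gamma)^{(j-1)}$, we can put $\sigma=-\gamma$, absorb $\gamma^t$ into the coefficient, and write Equation \ref{eq:MH} as
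\begin{equation}\label{eq:gibbs}
p(\C)=V_{n,t}\prod_{c\in\C}(1-\sigma)^{(|c|-1)}.
\end{equation}
This expression makes sense for all $\sigma<1$, although there is no corresponding Dirichlet distribution when $\sigma\ge0$.

\begin{corollary}\label{cor:explicit}
Let $n\ge2$ and $0\le\sigma<1$. Suppose that Equation \ref{eq:gibbs} defines a probability distribution, and that $V_{n,t}=\int u^{t-1}\Lambda(du)$ for $1\le t\le n$, where $\Lambda$ is a measure on $(0,\infty)$. Then this distribution has the form \eqref{eq:product}, with $S$ taking $m=\lceil n/2\rceil$ values. For the Dirichlet process with concentration $\alpha$, the resulting MFM satisfies
$$K-T\mid\C\ \sim\ \mathrm{Poisson}\big(\alpha(1+1/2+\cdots+1/m)\big).$$
\end{corollary}

\section{Gibbs partitions and asymptotics}\label{sec:asymptotics}

Corollary \ref{cor:explicit} requires special coefficients, and it does not say whether fewer components would suffice. We now address both points.

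An exchangeable partition of the positive integers is a \emph{Gibbs partition of index $\sigma$} if Equation \ref{eq:gibbs} holds for every $n$. Let $T_n$ be its number of clusters on $[n]$. Its \emph{diversity} $D$ is the almost sure limit of $T_n/n^\sigma$ when $0<\sigma<1$, and of $T_n/\log n$ when $\sigma=0$. The distribution of $D$ is arbitrary and determines the coefficients $V_{n,t}$ \citep[Theorem 12]{GP}, so it plays the role that $p_K$ plays for $\sigma<0$. We assume $0<D<\infty$ almost surely. This only excludes mass on the one-cluster partition and on the partition into singletons.

Define $\kappa_n$ to be the infimum of $\E K$ over all MFMs whose partition of $[n]$ has exactly the distribution \eqref{eq:gibbs}. No restriction is placed on $p_K$ or on the $P_k$.

\begin{theorem}\label{thm:gibbs}
Consider a Gibbs partition with index $\sigma\in[0,1)$ and diversity $D$.
\begin{enumerate}
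\item[(i)] For every $n$, its restriction to $[n]$ is the partition distribution of an MFM.
\item[(ii)] If $\sigma=0$ and $\E D<\infty$, then $\kappa_n\sim2\,\E(D)\log n$ as $n\to\infty$.
\item[(iii)] If $\sigma>0$, and $D$ and $\log D$ have finite moments of all orders, then
$$\kappa_n\sim\Gamma(1-\sigma)\,\E(D)\,(n/2)^{2\sigma}\qquad\text{as }n\to\infty.$$
\end{enumerate}
\end{theorem}

Part (iii) does not require $D$ to have a density. It covers the extreme Gibbs partitions, for which $D$ is constant, as well as the normalized generalized gamma and Pitman--Yor processes. For the Pitman--Yor process with discount $\sigma$ and concentration $\alpha$, for instance, $\E D=\Gamma(\alpha+1)/(\sigma\Gamma(\alpha+\sigma))$.

In both regimes, exactness on $n$ observations costs, in order of magnitude, as many components as the infinite model has clusters on $n^2$ observations. For comparison, when $\sigma>0$ the weights beyond the $k$ largest have total mass of order $k^{1-1/\sigma}$. A truncation thus needs $k\gg n^{\sigma/(1-\sigma)}$ before the sample is likely to avoid the discarded components \citep[see][]{ADP}. For $\sigma>1/2$ this is of larger order than $\kappa_n$, and the truncation is still only approximate.

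The upper bound in (iii) is proved in three stages. We first condition on part of the weight sequence in such a way that the constraint $\sum_i\pi_i=1$ becomes a polynomial reweighting of a Poisson process. We then replace the intensity of the very small weights by a Gaussian quadrature rule. Finally, we show that the error of this replacement can be cancelled exactly by a second finite mixture that has very small prior probability.

\section{Inference algorithms}\label{sec:inference}

The Gibbs sampler of \citet{MH} carries over to every model in Theorem \ref{thm:product}, with no auxiliary variable. Let $m(x_c)=\int\prod_{j\in c}f_\theta(x_j)\,H(d\theta)$, and suppose that $t$ clusters remain when observation $j$ is removed. By Equation \ref{eq:product}, the conditional probabilities that $j$ joins a cluster $c$ or forms a new cluster are proportional to
$$\frac{w_{|c|+1}}{w_{|c|}}\,\frac{m(x_{c\cup\{j\}})}{m(x_c)}\qquad\text{and}\qquad w_1\frac{V_n(t+1)}{V_n(t)}\,m(x_j),$$
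respectively. Equation \ref{eq:pkt} converts the sampled values of $T$ into a posterior on $K$.

\section{Discussion}\label{sec:discussion}

Theorem \ref{thm:gibbs} shows that $n$ observations cannot distinguish a Gibbs-type infinite mixture from a suitable finite one. Conclusions about the number of components, as opposed to the number of clusters, therefore depend on the prior for the weights as well as on $p_K$.

The results have three limitations. The priors depend on an upper bound for the sample size, which is unavoidable by \citet{GP}. The asymptotically optimal models in Theorem \ref{thm:gibbs}(iii) involve a correction obtained from the Hahn--Banach theorem, so they are less explicit than the models of Section \ref{sec:partitions}. Lastly, we do not know whether $\E D<\infty$ alone is enough in part (iii).

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:product}]
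Assume (b), and define the measure $P_k$ by Equation \ref{eq:Pk}. A partition $\C$ with $t$ clusters has $k_{(t)}$ labelings by distinct elements of $[k]$. The probability of each labeling is a monomial of degree $n$ in $\pi$, whose denominator cancels the factor $S_+^n$. Its integral under $P_k$ is therefore
$$\frac{\prod_{c\in\C}\E S^{|c|}+I(t=1)(w_n-\E S^n)}{B_n(k)}=\frac{\prod_{c\in\C}w_{|c|}}{B_n(k)}.$$
Summing over labelings and partitions shows that $P_k$ has mass one. Summing over labelings and averaging over $k$ gives (a).

Conversely, assume (a). Symmetrizing $P_k$ does not change the partition distribution, so we may suppose that $P_k$ is symmetric. Set $w_0=1$. Taking $p_K=\delta_k$ gives
$$B_n(k)\int\prod_{i=1}^k\pi_i^{j_i}\,dP_k=\prod_{i=1}^kw_{j_i}\qquad\text{whenever }j_1+\cdots+j_k=n.$$
For $k\ge2$, let $y=(\pi_2+\cdots+\pi_k)/((k-1)w_1)$, and let $F_k$ be the image of the measure $B_n(k)y^n\,dP_k$ on $\{y>0\}$ under the map $\pi\mapsto\pi_1/y$. Then $\int x^n\,dF_k\le w_n$. For $0\le j<n$, expanding $y^{n-j}$ gives
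$$\int x^j\,dF_k=\frac{w_j}{((k-1)w_1)^{n-j}}\sum_{\C}(k-1)_{(|\C|)}\prod_{c\in\C}w_{|c|},$$
where the sum is over partitions of $[n-j]$. As $k\to\infty$, the partition into singletons dominates and the right side tends to $w_j$. The bound on the $n$th moments gives tightness and uniform integrability of the lower powers. Any subsequential weak limit of $F_k$ is thus the distribution of a variable $S$ as in (b).
\end{proof}

We use Gaussian quadrature in the following form \citep[Section 3.4]{Szego}. Let $\nu$ be a measure on $(0,\infty)$ with infinite support and $\int x^j\,d\nu<\infty$ for all $j\ge1$. Let $\ell_m$ be the orthogonal polynomial of degree $m$ for $x\,\nu(dx)$, normalized by $\ell_m(0)=1$. Dividing each weight of the Gauss rule for $x\,\nu(dx)$ by its node gives a finite positive measure on the zeros of $\ell_m$. It has the same moments of orders $1,\dotsc,2m$ as $\nu$, and we call it the \emph{$m$-point rule} for $\nu$. Its mass equals both $\int(1-\ell_m)\,d\nu$ and $\int(1-\ell_m^2)\,d\nu$, since both integrands vanish at zero and equal one at the nodes.

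For $\nu(dx)=x^{-1-\sigma}(1-x)\,dx$ on $(0,1)$, with $0<\sigma<1$, we have the Jacobi polynomial $\ell_m(x)={}_2F_1(-m,m+2-\sigma;1-\sigma;x)$. Termwise integration and the Pfaff--Saalsch\"utz formula give the mass
\begin{equation}\label{eq:mass}
\begin{split}
M_m&=\frac{{}_3F_2(-m,m+2-\sigma,-\sigma;1-\sigma,2-\sigma;1)-1}{\sigma(1-\sigma)}\\
&=\frac1{\sigma(1-\sigma)}\Big(\frac{m!\,(m+1)!}{(1-\sigma)^{(m)}(2-\sigma)^{(m)}}-1\Big)\sim\frac{\Gamma(1-\sigma)^2}{\sigma}\,m^{2\sigma}.
\end{split}
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
Take the $m$-point rule for $x^{-1-\sigma}e^{-x}\,dx/\Gamma(1-\sigma)$. Let $M$ be its mass, and let $S$ be drawn from the normalized rule. Then $w_j:=\E S^j=(1-\sigma)^{(j-1)}/M$ for $1\le j\le n$. Put
$$p_K(k)=B_n(k)\int u^{-1}e^{-uM}\frac{(uM)^k}{k!}\,\Lambda(du),\qquad k\ge1.$$
The Poisson factorial moments give $V_n(t)=M^tV_{n,t}$, so Equations \ref{eq:product} and \ref{eq:gibbs} agree. Summing over $\C$ shows that $\sum_kp_K(k)=1$.

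For the Dirichlet process, $\sigma=0$ and $\Lambda$ is concentrated at $\alpha$. Equation \ref{eq:pkt} then makes $K-T$ Poisson with mean $\alpha M$. Here $\ell_m$ is the Laguerre polynomial, so $M=\sum_{j=1}^m(-1)^{j-1}\binom mj/j=\sum_{j=1}^m1/j$.
\end{proof}

\subsection*{Preliminaries for Theorem \ref{thm:gibbs}}

A \emph{configuration} $\xi$ is a summable multiset of positive numbers, called atoms. We write $|\xi|$ for their sum, $\#\xi$ for their number, and $\xi+\xi'$ for the union of two configurations. Zeros are ignored.

A \emph{symmetric polynomial} is a polynomial in the power sums $p_j(\xi)=\sum_{x\in\xi}x^j$, $j\ge1$, where $p_j$ has degree $j$. Another basis for these polynomials consists of $1$ and the sums
\begin{equation}\label{eq:monomial}
\sum_{i_1,\dotsc,i_t\text{ distinct}}x_{i_1}^{j_1}\cdots x_{i_t}^{j_t},\qquad j_1\ge\cdots\ge j_t\ge1.
\end{equation}
By inclusion--exclusion, \eqref{eq:monomial} is a signed sum of $t!$ products of power sums. Evaluated at $\pi$, it is the probability of a partition with cluster sizes $j_1,\dotsc,j_t$. Hence two priors on $\pi$ that agree on symmetric polynomials of degree at most $n$ give the same partition distribution on $[n]$.

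We need two classical inequalities \citep{BE}. If a polynomial $f$ of degree at most $N$ satisfies $|f|\le1$ on an interval of length $L$, then $|f'|\le2N^2/L$ there (Markov). If the interval is $[-r,r]$, then for $y\ge0$,
$$|f(iy)|\le\big(y/r+\sqrt{1+y^2/r^2}\big)^N\le e^{Ny/r}$$
(Bernstein). We denote the Chebyshev polynomials by $\Ch_j$.

Let $K_n^*(\xi)$ be the least number of atoms in a configuration with the same $p_1,\dotsc,p_n$ as $\xi$. This number is unchanged by rescaling $\xi$. When it is finite, the minimizing vectors form a compact set. We let $\Psi_n(\xi)$ be the lexicographically first of them, which is a measurable choice.

\begin{proposition}\label{prop:absorb}
For every configuration, $K_n^*(\xi)<\infty$. Further, let $n\ge2$, divide $[0,h]$ into $8n^2$ equal cells, and suppose that the interior of each cell contains an atom. Then any set of atoms with total $r\le h/(16n^3)$ can be deleted, and $n$ other atoms moved, without changing $p_1,\dotsc,p_n$.
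\end{proposition}

\begin{proof}
An infinite configuration has $n$ distinct atoms. The Jacobian of $(p_1,\dotsc,p_n)$ in these atoms is a nonzero multiple of a Vandermonde determinant. By the inverse function theorem, moving them can compensate for the deletion of a sufficiently small tail. This proves the first claim.

For the second, select an atom from each cell except the first and the last. The selected atoms exceed $r$, so none is deleted. Among them, choose $x_1,\dotsc,x_n$ to maximize the absolute Vandermonde determinant. The corresponding Lagrange polynomials $L_i$ are then bounded by one at every selected atom. Every point of $[0,h]$ is within $h/(4n^2)$ of a selected atom, so Markov's inequality gives $|L_i|\le2$ and $|L_i'|\le4n^2/h$ on $[0,h]$.

The polynomials $f_i(x)=\int_0^xL_i$ span those of degree at most $n$ that vanish at zero. It therefore suffices to solve
$$\sum_j\big(f_i(x_j+z_j)-f_i(x_j)\big)=y_i,\qquad i=1,\dotsc,n,$$
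where $y_i$ is the sum of $f_i$ over the deleted atoms, so that $|y_i|\le2r$. On the cube $\|z\|_\infty\le4r$, the points $x_j+z_j$ lie in $[0,h]$, and the left side is $z_i+R_i(z)$ with $|R_i(z)|\le2n^3(4r)^2/h\le2r$. The map $z\mapsto y-R(z)$ sends the cube into itself, and Brouwer's theorem provides a solution.
\end{proof}

Now let $0<\sigma<1$, and put $s=\sigma D/\Gamma(1-\sigma)$ and $\nu_s(x)=sx^{-1-\sigma}$. The Gibbs partition is generated by weights $\pi$ which, given $s$, form a Poisson process $\zeta$ of intensity $\nu_s$ conditioned on $|\zeta|=1$ \citep[Theorem 12]{GP}. Let $f_s$ be the stable density of $|\zeta|$. The conditioned process satisfies
\begin{equation}\label{eq:palm}
\E_s\sum_{x\in\pi}\Phi(x,\pi\setminus x)=\frac{1}{f_s(1)}\,\E\big[\nu_s(1-|\zeta|)\,\Phi(1-|\zeta|,\zeta);\ |\zeta|<1\big]
\end{equation}
for $\Phi\ge0$ \citep{PPY}. In particular, the mean density of its atoms is $\nu_s(x)g_s(x)$, where $g_s(x)=f_s(1-x)/f_s(1)$.

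From here on, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $\sigma$, the distribution of $D$, and the parameter $\eta$ introduced below.

\begin{proposition}\label{prop:stable}
Let $\pi^-$ be $\pi$ with a size-biased atom removed. For $0<x<1$, any measurable set $A$, and all large $n$,
\begin{gather}
1-C\big(1+|\log s|+s^{1/(1-\sigma)}\big)x\le g_s(x)\le(1-x)^{-1/(1-\sigma)},\label{eq:g}\\
\P_s(\pi^-\in A)\le C\exp\big(Cs^{1/(1-\sigma)}\big)\,\P(\zeta\in A)^c,\label{eq:transfer}\\
\E_s\,K_n^*(\pi)^2\le C(n+s)^C.\label{eq:crude}
\end{gather}
Inequality \eqref{eq:transfer} also holds when the atoms carry independent labels.
\end{proposition}

\begin{proof}
By the representation of \citet{Kanter}, $\P(|\zeta|\le y)=\E\exp(-Yy^{-\sigma/(1-\sigma)})$, where $Y=s^{1/(1-\sigma)}U$ and $U>0$ has a distribution depending only on $\sigma$. Thus
$$f_s(y)=\frac{\sigma}{1-\sigma}\,y^{-1/(1-\sigma)}\,\E\big[Y\exp(-Yy^{-\sigma/(1-\sigma)})\big].$$
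This gives the upper bound in \eqref{eq:g}, together with
$$yf_s(y)\le C,\qquad f_s(1)\ge cs\exp\big(-Cs^{1/(1-\sigma)}\big).$$
For the last inequality, restrict $U$ to a compact interval if $s\ge1$. If $s<1$, use scaling and the classical tail $f_1(y)\sim y^{-1-\sigma}$.

Let $\E^*$ denote expectation after reweighting by $Ye^{-Y}$. For $x\le1/2$, the formula for $f_s$ gives $g_s(x)\ge1-Cx\,\E^*Y$. By Jensen's inequality,
$$\E^*Y\le2\log\E^*e^{Y/2}\le2\log(C/f_s(1)).$$
This proves the lower bound in \eqref{eq:g}, which is trivial for $x>1/2$.

By Equation \ref{eq:palm}, $\pi^-$ has density $s(1-|\zeta|)^{-\sigma}I(|\zeta|<1)/f_s(1)$ with respect to the distribution of $\zeta$. For fixed $p\in(1,1/\sigma)$, the bounds on $f_s$ show that this density has $L^p$ norm at most $C\exp(Cs^{1/(1-\sigma)})$. H\"older's inequality gives \eqref{eq:transfer}, with or without labels.

To bound $K_n^*(\zeta)$, we may take $s=1$ by scaling. For $u\ge n$, put $h=u^{-3/\sigma}$ and $\epsilon=u^{-L}$, where $L=(4+3/\sigma)/(1-\sigma)$. Each cell in Proposition \ref{prop:absorb} has mean count at least $u/8$, so some cell is empty with probability at most $8u^2e^{-u/8}$. The sum $r$ of the atoms below $\epsilon$ satisfies $\E e^{r/\epsilon}\le\exp(C\epsilon^{-\sigma})$, while $h/(16n^3)\ge u\epsilon^{1-\sigma}/16$. The number of atoms above $\epsilon$ is Poisson with mean $u^{L\sigma}/\sigma$. Chernoff bounds and Proposition \ref{prop:absorb} therefore give
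$$\P(K_n^*(\zeta)>u^L)\le e^{-cu},\qquad u\ge n.$$
Since $K_n^*(\pi)\le1+K_n^*(\pi^-)$, applying \eqref{eq:transfer} and integrating the tail proves \eqref{eq:crude}.
\end{proof}

The next proposition is the main estimate. Fix $\eta\in(0,1/4)$, and set
\begin{equation}\label{eq:scales}
b=n^{-3/2},\quad \omega=n^{(1-\sigma)/8},\quad N=n+\lfloor\omega\rfloor,\quad m=\big\lceil(1+4\eta)n^{1/4}/2\big\rceil.
\end{equation}

\begin{proposition}\label{prop:replace}
Suppose $e^{-\omega}\le s\le\omega$, and let $\lambda$ be an intensity on $(0,1)$ with
$$e^{-\omega x}\nu_s(x)\le\lambda(x)\le e^{\omega x}\nu_s(x).$$
Let $\lambda_0(x)=(1-x/b)_+\nu_s(x)$, and let $\lambda'$ be its $m$-point rule. Let $\xi_0,\xi_1,\xi'$ be independent Poisson processes with intensities $\lambda_0,\lambda-\lambda_0,\lambda'$, and put $\xi=\xi_0+\xi_1$. For all large $n$, uniformly in $s$ and $\lambda$, every symmetric polynomial $Q$ of degree at most $N$ satisfies
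$$\Big|\E\big[Q(\xi_1+\xi');\ |\xi_1|,|\xi'|\le\eta\big]-\E\big[Q(\xi);\ |\xi_1|,|\xi_0|\le\eta\big]\Big|\le e^{-cn^{1/4}}\|Q\|,$$
where $\|Q\|=\E\big[\,|Q(\xi)|;\ |\xi|<1\big]$.
\end{proposition}

\begin{proof}
Since $\omega\le1/b$, we have $\lambda_0\le\lambda$. Also,
\begin{equation}\label{eq:mean}
\E|\xi_0|=\E|\xi'|\le Csb^{1-\sigma}\le C\omega^{-11}.
\end{equation}
For $l\le N$, let $F_l(x_1,\dotsc,x_l)=Q(\xi+\{x_1,\dotsc,x_l\})$. When $|\xi|<1$, let $J_l$ be the maximum of $|F_l|$ on the simplex $\Sigma_l=\{x\ge0:\sum_ix_i\le1-|\xi|\}$.

\emph{Step 1: An exact expansion.} For a polynomial $f$, put
$$\Delta f=\int(f(x)-f(0))\,(\lambda'-\lambda_0)(dx).$$
This vanishes if $\deg f\le2m$. Writing $\Delta^{\otimes l}$ for $\Delta$ applied in each of $l$ variables, we have
\begin{equation}\label{eq:expansion}
\E[Q(\xi_1+\xi')\mid\xi_1]=\sum_{l=0}^N\frac1{l!}\,\E[\Delta^{\otimes l}F_l\mid\xi_1].
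\end{equation}
This is a polynomial version of the perturbation formula for Poisson processes \citep[Chapter 19]{LP}. To check it, suppose by linearity that $Q(\xi_1+\cdot)$ is the sum \eqref{eq:monomial}. The left side is then $\prod_{i=1}^t(\int x^{j_i}\,d\lambda_0+\Delta x^{j_i})$. Because $\Delta1=0$, the $l$th term on the right collects exactly the terms of this product that have $l$ factors involving $\Delta$.

\emph{Step 2: A bound on $J_l$.} Let $1\le l\le N$. On $\{|\xi|<1\}$, the sum of $x_{i_1}\cdots x_{i_l}$ over distinct atoms of $\xi$ is at most one. The multivariate Mecke formula \citep[Theorem 4.4]{LP} gives
$$\|Q\|\ge\E\int_{\Sigma_l}|F_l(x)|\prod_{i=1}^lx_i\lambda(x_i)\,dx\ge e^{-2\omega l}\,\E\int_{\Sigma_l}|F_l(x)|\,dx.$$
Shrink $\Sigma_l$ by the factor $1/(4N^2)$ toward a maximizer of $|F_l|$. By Markov's inequality along segments, $|F_l|\ge J_l/2$ on the shrunken simplex. If $|\xi|\le2\eta$, its volume is at least $(8N^3)^{-l}$. Hence, for large $n$,
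\begin{equation}\label{eq:J}
\E[J_l;\ |\xi|\le2\eta]\le e^{3\omega l}\|Q\|.
\end{equation}

\emph{Step 3: The quadrature error.} We claim that
\begin{equation}\label{eq:error}
|\Delta^{\otimes l}F_l|\le e^{-cln^{1/4}}J_l\qquad\text{if }|\xi|\le2\eta\text{ and }1\le l\le N.
\end{equation}
Since $(1+4\eta)(1-2\eta)>1$, we can fix $\tau>0$ with $\sinh\tau<(1+4\eta)(1-2\eta)\tau$. The polynomial $u\mapsto F_l(u_1^2,\dotsc,u_l^2)$ has degree at most $2N$, and it is bounded by $J_l$ on the real ball of radius $\sqrt{1-2\eta}$. Let $u_i=\sqrt b\cos\vartheta_i$, with $|\operatorname{Im}\vartheta_i|\le\tau$. Then
$$\|\operatorname{Re}u\|_2\le\sqrt{Nb}\cosh\tau=o(1),\qquad\|\operatorname{Im}u\|_2\le l\sqrt b\sinh\tau.$$
For large $n$, the ball contains the segment with center $\operatorname{Re}u$, direction $\operatorname{Im}u$ and half-length $1-2\eta$. Bernstein's inequality on this segment gives
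$$|F_l(b\cos^2\vartheta_1,\dotsc,b\cos^2\vartheta_l)|\le J_le^{l\beta},\qquad\beta=\frac{2N\sqrt b\sinh\tau}{1-2\eta}.$$
Expand $F_l(x)=\sum_jc_j\prod_i\Ch_{j_i}(2x_i/b-1)$. In the variables $\vartheta_i$, the factors are $\cos(2j_i\vartheta_i)$. Shifting the contours in the Fourier coefficients therefore gives
$$|c_j|\le J_l\,(2e^\beta)^l\,e^{-2\tau(j_1+\cdots+j_l)}.$$
The number $\Delta\Ch_j(2x/b-1)$ is zero for $j\le2m$. By Markov's inequality and \eqref{eq:mean}, its absolute value is always at most $4j^2/b$. Thus
$$|\Delta^{\otimes l}F_l|\le J_l\Big(\frac{8e^\beta}{b}\sum_{j>2m}j^2e^{-2\tau j}\Big)^l\le J_l\big(Cn^2e^{\beta-4\tau m}\big)^l.$$
The choices of $m$ and $\tau$ give $\beta-4\tau m\le-cn^{1/4}$, which proves \eqref{eq:error}.

\emph{Step 4: Large values of $|\xi_0|$ and $|\xi'|$.} Let $A(\xi_1)$ be the sum of the absolute coefficients of $Q(\xi_1+\cdot)$, as a polynomial in the power sums. Suppose $|\xi|\le2\eta$. Then $\Sigma_N$ contains the cube $[0,1/(2N)]^N$, so repeated use of Markov's inequality bounds every coefficient of $F_N$ by $(4N^3)^NJ_N$. The same bound holds for the coefficients of $Q(\xi+\cdot)$ in the basis \eqref{eq:monomial}, of which there are at most $2^N$. Passing to power sums costs a factor of at most $N!$. Substituting $p_j-p_j(\xi_0)$ for $p_j$ then yields $Q(\xi_1+\cdot)$, and costs a factor of at most $2^N$. Hence $A(\xi_1)\le(16N^4)^NJ_N$. Since $\P(|\xi_0|\le\eta)\ge1/2$, independence and \eqref{eq:J} give
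\begin{equation}\label{eq:A}
\E[A(\xi_1);\ |\xi_1|\le\eta]\le\exp(Cn^{9/8})\|Q\|.
\end{equation}

For every $j$ we have $|\Delta x^j|\le N^{-j}$, because the left side is zero for $j\le2m$ and at most $b^{j-1}$ otherwise. Replacing the coefficients of $Q(\xi_1+\cdot)$ by their absolute values, and each $x_i$ by $1/N$, shows that for all values of $\xi_0$ and $\xi'$,
$$|\Delta^{\otimes l}F_l|\le A(\xi_1)(2+|\xi_0|)^N\quad(0\le l\le N),\qquad|Q(\xi_1+\xi')|\le A(\xi_1)(2+|\xi'|)^N.$$
The atoms of $\xi_0$ are at most $b$, so $\E e^{|\xi_0|/b}\le\exp(2\,\E|\xi_0|/b)=e^{o(1/b)}$. It follows that
$$\E\big[(2+|\xi_0|)^N;\ |\xi_0|>\eta\big]\le2^Ne^{-(1/b-N)\eta}\,\E e^{|\xi_0|/b}\le\exp(-cn^{3/2}),$$
and the same holds for $\xi'$.

Now integrate Equation \ref{eq:expansion} over $\{|\xi_1|\le\eta\}$. By \eqref{eq:A} and the last two displays, restricting the left side to $|\xi'|\le\eta$ and the right side to $|\xi_0|\le\eta$ introduces an error of at most $\exp(-cn^{3/2})\|Q\|$. By \eqref{eq:J} and \eqref{eq:error}, the restricted terms with $l\ge1$ contribute at most $\sum_{l\ge1}e^{l(3\omega-cn^{1/4})}\|Q\|$. As $\omega\le n^{1/8}$, the proposition follows.
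\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
The Gibbs partition is generated by weights $\pi$ with sum one. By Proposition \ref{prop:absorb}, $\Psi_n(\pi)$ is a finite probability vector with the same partition probabilities on $[n]$. This proves (i).

\emph{Lower bounds.} For $j\le n$, $\E p_j(\pi)$ is the probability that $1,\dotsc,j$ lie in one cluster, so it has the same value in every MFM competing in $\kappa_n$. Therefore, if $q$ is a polynomial of degree at most $n$ with $q(0)=0$ and $q\le1$ on $[0,1]$, then
\begin{equation}\label{eq:dual}
\kappa_n\ge\E\sum_{x\in\pi}q(x).
\end{equation}

Let $\sigma=0$. Given $D=\alpha$, the weights are those of a Dirichlet process, with mean density $\alpha x^{-1}(1-x)^{\alpha-1}$. Take
$$q(x)=1-\frac{1-\Ch_n(1-2x)}{2n^2x}.$$
Then $q(0)=0$ and $(1-1/(n^2x))_+\le q(x)\le1$. The conditional expectation in \eqref{eq:dual} is thus at least $(2\alpha+o(1))\log n$. Fatou's lemma gives $\liminf\kappa_n/\log n\ge2\,\E D$.

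Let $\sigma>0$. Put $k_0=\lceil1+1/(1-\sigma)\rceil$ and $r=\lfloor(n-k_0)/2\rfloor$. Take $q(x)=1-(1-x)^{k_0}\ell_r(x)^2$, with $\ell_r$ the Jacobi polynomial used for Equation \ref{eq:mass}. The upper bound in \eqref{eq:g} gives
$$q(x)g_s(x)\ge(g_s(x)-1)+(1-x)(1-\ell_r(x)^2).$$
Integrate against $\nu_s$ on $(0,1)$, use the lower bound in \eqref{eq:g}, and average over $s$. The result is
$$\kappa_n\ge\E(s)M_r-C\sim\Gamma(1-\sigma)\,\E(D)\,(n/2)^{2\sigma}.$$

\emph{Upper bound for $\sigma=0$.} Apply Corollary \ref{cor:explicit} conditionally on $D=\alpha$. Since $\E(T\mid\alpha)=\sum_{i=0}^{n-1}\alpha/(\alpha+i)\le1+\alpha(1+\log n)$, we get $\kappa_n\le1+2\,\E(D)(1+\log n)$. This completes (ii).

\emph{Upper bound for $\sigma>0$.} Fix $\eta\in(0,1/4)$, and use the scales \eqref{eq:scales}.

\emph{Step 1: Reduction to a Poisson process.} Give each atom $x$ of $\pi$ the label $v=\Gamma_x/x$, where the $\Gamma_x$ are independent $\mathrm{Gamma}(1+\sigma,1)$ variables. Call the atom \emph{marked} if $v\le\omega$. This has probability $\varphi(x)\le1-e^{-\omega x}$.

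In the unconditioned process $\zeta$, the pairs $(x,v)$ have intensity $sv^\sigma e^{-vx}/\Gamma(1+\sigma)$, and the number of marked atoms is Poisson with mean $Cs\omega^\sigma$. For $\pi$, let $d$ be the number of marked atoms, $v_1,\dotsc,v_d$ their labels, and $a=(a_1,\dotsc,a_d)$ their sizes divided by their total. Let $\D=(s,d,v,a)$, and let $\bar v=\sum_ia_iv_i\in[0,\omega]$. Write $\xi$ for the unmarked atoms. If $d\ge1$, then $\pi=\xi+(1-|\xi|)a$.

Apply Equation \ref{eq:palm} to a uniformly chosen marked atom, and substitute $x_i=(1-|\xi|)a_i$ for the other $d-1$ marked atoms. The Jacobian is $(1-|\xi|)^{d-1}$, and the intensities of the marked atoms depend on $\xi$ only through $e^{-\bar v(1-|\xi|)}$. So, given $\D$ with $d\ge1$, the configuration $\xi$ is a Poisson process on $(0,1)$ with intensity
$$\lambda(x)=e^{\bar vx}(1-\varphi(x))\nu_s(x),$$
reweighted by $W(\xi)=(1-|\xi|)^{d-1}I(|\xi|<1)$. This intensity satisfies the bounds in Proposition \ref{prop:replace}.

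Split $\xi=\xi_0+\xi_1$ by assigning each atom $x$ independently to $\xi_0$ with probability $\lambda_0(x)/\lambda(x)$, which is at least $1-2x/b$. Let $\E^\circ$ denote expectation for the independent processes of Proposition \ref{prop:replace}, with $\D$ fixed. Given $\D$, the pair $(\xi_0,\xi_1)$ has density $W(\xi)/z$ with respect to these processes, where $z=\E^\circ W(\xi)$.

\emph{Step 2: A likely event.} Call $\D$ \emph{admissible} if $e^{-\omega}\le s\le\omega^{(1-\sigma)/2}$ and $1\le d\le\omega$. Let $G$ be the event that $\D$ is admissible and $|\xi_0|,|\xi_1|\le\eta$. We show that $\P(G^c)$ decays faster than every power of $n$.

For the condition on $s$, this follows from the moment assumptions. Suppose that $s$ is in the stated range. For the unconditioned process, the marked count and the unmarked total satisfy
$$\E e^d\le\exp(Cs\omega^\sigma),\qquad\E e^{\omega|\xi|/2}\le\exp(Cs\omega^\sigma),$$
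and $s\omega^\sigma=o(\omega)$. The event that $d>\omega-1$ or $|\xi|>\eta/2$ thus has probability at most $e^{-c\omega}$. By \eqref{eq:transfer} and $s^{1/(1-\sigma)}\le\omega^{1/2}$, a bound of the same form holds for $\pi^-$. The removed atom adds at most one to $d$, and the probability that it is unmarked and exceeds $\eta/2$ is at most $e^{-c\omega}$. Finally, $|\xi|\le\eta$ forces $d\ge1$ in $\pi$. This proves the claim.

\emph{Step 3: Replacement and exact correction.} Define a measure $P'$ on finite probability vectors by
$$\int\Phi\,dP'=\E\Big[z^{-1}\E^\circ\big[\Phi(\pi')W(\xi_1+\xi');\ |\xi_1|,|\xi'|\le\eta\big];\ \D\text{ admissible}\Big],$$
where $\pi'=\xi_1+\xi'+(1-|\xi_1|-|\xi'|)a$. The vector $\pi'$ is finite because $\lambda-\lambda_0$ and $\lambda'$ have finite mass.

Let $Q$ be a symmetric polynomial of degree at most $n$. For admissible $\D$, the function
$$\xi\mapsto(1-|\xi|)^{d-1}\,Q\big(\xi+(1-|\xi|)a\big)$$
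is a symmetric polynomial of degree at most $N$. Apply Proposition \ref{prop:replace} to it, divide by $z$, and average over admissible $\D$. This gives
$$\Big|\int Q\,dP'-\E[Q(\pi);G]\Big|\le\rho\,\E|Q(\pi)|,\qquad\rho=e^{-cn^{1/4}}.$$
By the Hahn--Banach theorem in $L^1$, there is a random variable $\chi$ with $|\chi|\le\rho$ such that $\int Q\,dP'=\E[Q(\pi)(I_G+\chi)]$ for all such $Q$. Put $R=1-(I_G+\chi)/(1+\rho)$, so that $0\le R\le2\rho+I_{G^c}$. The positive measure
$$P''=\frac{P'}{1+\rho}+\E\big[R\,\delta_{\Psi_n(\pi)}\big]$$
is carried by finite probability vectors, and it satisfies $\int Q\,dP''=\E Q(\pi)$ for every $Q$ of degree at most $n$, including $Q=1$. It therefore defines an MFM with exactly the required partition distribution.

\emph{Step 4: The number of components.} The second term of $P''$ contributes $\E[R\,K_n^*(\pi)]$ to $\E K$. This tends to zero by the Cauchy--Schwarz inequality, \eqref{eq:crude}, and Step 2.

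For the first term, let $\D$ be admissible and $|\xi_1|\le\eta$. Bernoulli's inequality gives $W(\xi_0+\xi_1)\ge W(\xi_1)(1-2\omega|\xi_0|)$. By \eqref{eq:mean}, we thus have, uniformly,
$$W(\xi_1+\xi')\le W(\xi_1)\le(1+o(1))\,\E^\circ[W(\xi_0+\xi_1)\mid\xi_1].$$
By scaling, $\E^\circ\#\xi'=sb^{-\sigma}M_m$. Consequently,
$$\int K\,dP'\le(1+o(1))\,\E\big[d+\#\xi_1+sb^{-\sigma}M_m\big].$$
An atom $x$ of $\pi$ is marked or assigned to $\xi_1$ with probability at most $\min(1,3x/b)$. At most one atom exceeds $1/2$, and $g_s\le C$ on $(0,1/2]$. Hence
$$\E[d+\#\xi_1]\le1+C\,\E(s)\,b^{-\sigma}=o(n^{2\sigma}).$$
Equation \ref{eq:mass} now yields
$$\limsup_{n\to\infty}\frac{\kappa_n}{(n/2)^{2\sigma}}\le(1+4\eta)^{2\sigma}\,\frac{\Gamma(1-\sigma)^2}{\sigma}\,\E s=(1+4\eta)^{2\sigma}\,\Gamma(1-\sigma)\,\E D.$$
Letting $\eta\to0$ proves (iii).
\end{proof}

\end{document}
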